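# Which Gradient Aggregation Rules Converge on Convex Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust and private learning replace the mean of the gradients by a non-affine aggregate. This is known to destroy monotonicity, which invalidates the standard convergence proofs but does not tell us whether the algorithms converge. We settle the question for all locally bounded, translation-equivariant rules, with no continuity assumption. In dimension $d\ge3$, such a rule converges on all smooth strongly convex problems if and only if it is a weighted mean plus a constant. In particular, every robust rule in this class can oscillate forever, without attackers or noise, however small the step sizes. The dimension threshold is sharp. We further show that every non-affine rule in the class can emulate any vector field in dimension $d-5$. For locally Lipschitz rules, non-affineness also makes the generalization gap grow exponentially in time, up to order $m^{-1/2}$ with $m$ samples per worker, whereas averaging guarantees $O(1/m)$.

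## 1. Introduction

Call a function *regular* if it is $C^\infty$ and its Hessian lies everywhere between $\mu I$ and $LI$, for some $0<\mu\le L$. A *problem* is a tuple $(\ell_1,\dots,\ell_n)$ of regular functions on $\mathbb R^d$. An aggregation rule $F:(\mathbb R^d)^n\to\mathbb R^d$ induces the operator $\mathcal F(\theta)=F(\nabla\ell_1(\theta),\dots,\nabla\ell_n(\theta))$ and the algorithm

$$\theta_{t+1}=\theta_t-\gamma_t\mathcal F(\theta_t),\qquad \gamma_t>0,\quad \textstyle\sum_t\gamma_t=\infty. \tag{1}$$

The rule is *affine* if $F(g)=\sum_i\alpha_ig_i+C$ with scalars $\alpha_i$, and *positively affine* if also all $\alpha_i\ge0$. It is *equivariant* if

$$F(g_1+v,\dots,g_n+v)=F(g_1,\dots,g_n)+v\qquad\text{for all }g,v.$$

The weights of an equivariant affine rule sum to one.

The usual robust rules are equivariant and locally bounded, provided ties are broken consistently under translation. Examples are the coordinate-wise median and trimmed mean (Yin et al., 2018), the geometric median, Krum (Blanchard et al., 2017) and SMEA (Allouah et al., 2023b), with or without nearest-neighbor mixing (Allouah et al., 2023a). Several of them are discontinuous.

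Boudou et al. (2026) proved that, for $d\ge2$, only positively affine rules make $\mathcal F$ monotone for all convex losses. They deduced that a single step of (1) can move away from an equilibrium. Such a step does not prevent convergence, since the iterates may come back or settle elsewhere. It thus remained possible that some robust rule always converges, for a reason other than monotonicity.

**Main result.** We exclude this possibility for equivariant rules in Section 2.

> **Theorem 1 (informal).** *In dimension three or more, the only equivariant rules that converge on every smooth strongly convex problem are the positively affine ones.*

**Consequence I: Arbitrary dynamics (Section 3.1).** Any non-affine rule in this class can be made to follow any prescribed vector field in $d-5$ dimensions, using strongly convex losses. There is no intermediate class of rules whose failures are always mild.

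**Consequence II: Convergent smooth rules minimize an average (Section 3.2).** A linearization argument removes the equivariance assumption. Under a nondegeneracy condition, a smooth rule that always converges has the same stationary points as a positively affine rule.

**Consequence III: Exponential instability and slow generalization (Section 3.3).** For every locally Lipschitz, equivariant, non-affine rule, the worst-case stability and generalization rates on strongly convex losses have the same form as on nonconvex losses.

Section 4 gives a non-affine equivariant rule that always converges when $d=2$. Loss of monotonicity alone therefore cannot explain Theorem 1.

## 2. Among Equivariant Rules, Only Weighted Means Converge

We use a weak notion of convergence, which makes the impossibility result stronger. A rule is *convergent* if, for every problem, every $\theta_0$ and every $\eta>0$, the iterates (1) converge for *some* schedule with all $\gamma_t\le\eta$.

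Our counterexamples also tolerate errors. An *$\eta$-run* is a sequence satisfying

$$\theta_{t+1}=\theta_t-\gamma_t\big(\mathcal F(\tilde\theta_t)+E_t\big),\qquad 0<\gamma_t\le\eta,\quad \|\tilde\theta_t-\theta_t\|\le\eta,\quad\|E_t\|\le\eta,$$

with $\sum_t\gamma_t=\infty$. Given a *speed* $\lambda>0$, we identify a run with the piecewise linear curve $\theta(\tau)$ that passes through $\theta_t$ at time $\tau=\lambda\sum_{s<t}\gamma_s$. Differential equations along this curve hold almost everywhere.

**Theorem 1.** *Let $d\ge3$, and let $F$ be equivariant and locally bounded. Then $F$ is convergent if and only if it is positively affine.*

*Moreover, if $F$ is not affine, there are a problem, a nonempty open set $U$, a linear functional $\pi$ and $\eta>0$ with the following property. All $\eta$-runs started in $U$ stay in one bounded set, and each satisfies both $\pi(\theta_t)>\frac12$ and $\pi(\theta_t)<-\frac12$ infinitely often.*

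We need two elementary lemmas, proved in Appendix A. The first is the algebraic part of the proof of Boudou et al. (2026, Theorem 1).

**Lemma 2.** *Let $d\ge2$. If adding a vector $u$ to any one input always changes $F$ by a real multiple of $u$, then $F$ is affine.*

**Lemma 3.** *Let $h_1(x_1)$ and $h_2(x_1,x_2)$ be smooth, with $\nabla^2h_1\succ0$ and $\nabla^2_{x_2}h_2\succ0$ everywhere. On any given bounded set, $h_1+\varepsilon h_2$ coincides with a regular function for all small $\varepsilon>0$.*

Throughout, $\chi$ is a fixed smooth, odd, nondecreasing function with $\chi(s)=s$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. We write $J$ for a primitive of $\chi$.

**Proof of Theorem 1.** If $F$ is positively affine, $\mathcal F$ is the gradient of a regular function. Steps $\gamma_t\le1/L$ then contract the distance to its minimizer by $1-\gamma_t\mu$, so (1) converges.

If $F$ is affine with a negative weight, it also has a positive one. Choose $\lambda_j>0$ with $\sum_j\alpha_j\lambda_j=0$, and set $\ell_j=\frac{\lambda_j}2\|\theta\|^2+\langle v,\theta\rangle$ with $v\ne-C$. Then $\mathcal F\equiv v+C\ne0$, and (1) diverges.

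Assume from now on that $F$ is not affine. Step 1 turns non-affineness into a switch between two forces. We know almost nothing about $F$ near the switching surface, so a run could get stuck there. Step 2 adds hysteresis that forces every run across this region. Step 3 concludes.

### Step 1. Non-affineness yields a switch

Write vectors of $\mathbb R^{d-1}$ as $(a,w)\in\mathbb R\times\mathbb R^{d-2}$. Let $e_1=(1,0)$ and

$$\Lambda=\{(a,w):\|w\|^2\le4(1-|a|)\}.$$

**Lemma 4.** *Let $h$ be regular and $\varphi$ smooth on $\mathbb R^{d-1}$. Let $X\subset\mathbb R^{d-1}$ be bounded and open, and let $\nu>0$. There are a problem, orthonormal coordinates $\theta=(y,x)\in\mathbb R\times\mathbb R^{d-1}$, a bounded open set $W$ projecting onto $X$, a speed and $\eta>0$ such that the following holds. Until $x$ leaves $X$, every $\eta$-run started in $W$ stays in $W$ and satisfies*

$$\dot x=-\nabla h(x)+c+r,\qquad c(\tau)\in\Lambda,\quad\|r(\tau)\|\le\nu, \tag{2}$$

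*with $c=e_1$ when $\varphi(x)\ge\nu$ and $c=-e_1$ when $\varphi(x)\le-\nu$.*

*Proof.* By Lemma 2, there are a configuration $g$, an index $i$ and a unit vector $e$ such that the curve

$$Q(s)=-F(g_1,\dots,g_i+se,\dots,g_n)$$

has a nonconstant projection $PQ$ onto $e^\perp$ on some compact interval. The image of that interval under $PQ$ has finite diameter $\Delta>0$. Choose $s_-<s_+$ in the interval with

$$2\lambda:=\|PQ(s_+)-PQ(s_-)\|\ge\Delta/(1+\nu/8).$$

Take $e$ as the $y$-axis. After rotating the other axes and adding a common vector to all the $g_j$, we have $PQ(s_\pm)=\pm\lambda e_1$.

For $s\in[s_-,s_+]$, the vector $q=PQ(s)/\lambda$ satisfies $\|q\pm e_1\|\le2+\nu/4$. Hence $(a,w)=q/(1+\nu/4)$ is within $\nu/2$ of $q$ and within $2$ of both $e_1$ and $-e_1$. The latter gives $\|w\|^2\le4-(1+|a|)^2\le4(1-|a|)$. Therefore

$$\operatorname{dist}\big(PQ(s)/\lambda,\Lambda\big)\le\nu/2\qquad\text{for all }s\in[s_-,s_+]. \tag{3}$$

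*The losses.* By cutting off $\varphi$ away from $\overline X$, we may assume it has compact support. Let $A=1+\sup_{[s_-,s_+]}|\langle Q,e\rangle|/\lambda$. For small $\delta>0$, define

$$u=\frac y\delta-\frac{4\varphi(x)}\nu,\qquad \ell_0=h(x)+\frac{y^2}2+\delta AJ(u).$$

Below, implicit constants do not depend on $\delta$ or $\eta$. The Hessian of $\delta AJ(u)$ is

$$\delta A\chi'(u)\nabla u\nabla u^{\top}+\delta A\chi(u)\nabla^2u.$$

The first term is positive semidefinite, and bounded for fixed $\delta$. The second is $O(\delta)$. Thus $\ell_0$ is regular for small $\delta$.

Let $\Psi$ be a primitive of the nondecreasing function $y\mapsto\frac{s_++s_-}2+\frac{s_+-s_-}2\chi(y/\delta)$. The functions

$$\ell_j(\theta)=\lambda\ell_0(\theta)+\langle g_j,\theta\rangle+\mathbf 1_{j=i}\Psi(y)$$

are regular, and equivariance gives

$$-\mathcal F(\theta)/\lambda=-\nabla\ell_0(\theta)+Q(\Psi'(y))/\lambda.$$

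*The runs.* Use speed $\lambda$ and $W=\{x\in X,\ |u|<2\}$. On $W$ we have $y=O(\delta)$. As $\mathcal F$ is locally bounded, we can choose $\eta\le\delta^2$ so small that, while a run stays in $W$, its current query point $\tilde\theta$ is within $\delta^2$ of $\theta(\tau)$. Marking values at $\tilde\theta$ with a tilde, we get $\tilde u=u+O(\delta)$ and

$$\dot x=-\nabla h(x)+PQ(\Psi'(\tilde y))/\lambda+O(\delta),$$
$$\delta\dot u=-A\chi(\tilde u)+\langle Q(\Psi'(\tilde y)),e\rangle/\lambda+O(\delta).$$

When $|u|\ge\frac32$, we have $\chi(\tilde u)=\operatorname{sign}u$, so $|u|$ decreases by the choice of $A$. The run therefore stays in $W$ while $x\in X$.

The first equation and (3) give (2) for small $\delta$. If $\varphi(x)\ge\nu$, then $y/\delta>2$, so $\tilde y/\delta\ge1$ and $\Psi'(\tilde y)=s_+$. We may then take $c=e_1$. The case $\varphi(x)\le-\nu$ is symmetric. ∎

### Step 2. Hysteresis removes the uncontrolled values of the rule

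**Lemma 5.** *Let $H$ be regular and $S$ smooth on $\mathbb R^{d-2}$. Let $B\subset\mathbb R^{d-2}$ be bounded and open, let $b$ be a vector with $\langle\nabla S,b\rangle>0$ on $\overline B$, and let $\omega>0$. There are a problem, a linear map $\theta\mapsto z\in\mathbb R^{d-2}$, an open set $U$ with image $\{z\in B:|S(z)|<\frac12\}$, a speed and $\eta>0$ such that the following holds.*

*Until $z$ leaves $B$, every $\eta$-run started in $U$ stays in a fixed bounded set and satisfies*

$$|S(z)|<2,\qquad \dot z=-\nabla H(z)+\sigma b+r. \tag{4}$$

*Here $\sigma(\tau)$ is a scalar, and $\int_I\|r\|\le\omega$ on every time interval $I$ of length at most one. If $z$ never leaves $B$, then both $S(z)>\frac12$ and $S(z)<-\frac12$ occur at arbitrarily large times.*

*Proof.* Rescale $b$ so that $\langle\nabla S,b\rangle\ge1+|\langle\nabla S,\nabla H\rangle|$ on $B$. Write $x=(\xi,z)$ and $X=(-2,2)\times B$. For small $\varepsilon>0$, set

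$$\beta(s)=\chi(2s),\qquad\Theta(s)=(1-\varepsilon^2)\beta(s)+\varepsilon^2s.$$

The function $\Theta$ is odd and increasing, and equals $1+\varepsilon^2(s-1)$ for $s\ge\frac12$. Apply Lemma 4 with

$$h=\tfrac12\xi^2+\varepsilon\big(H(z)-\beta(\xi)\langle b,z\rangle\big)\ \text{ on }X,\qquad\varphi=\xi-\Theta(S(z)),\qquad\nu=\varepsilon^8.$$

Lemma 3 provides a regular extension of $h$. With $c=(a,w)$, equation (2) becomes

$$\dot\xi=-\xi+a+\varepsilon\beta'(\xi)\langle b,z\rangle+O(\nu),\qquad \dot z=\varepsilon\big(\beta(\xi)b-\nabla H\big)+w+O(\nu).$$

Implicit constants now depend only on $H,S,B,b$. Let $U$ be the subset of $W$ where $|\xi-1|<\varepsilon^4$ and $|S|<\frac12$. We follow a run, for as long as $z\in B$, from any time at which

$$|\xi-1|\le\varepsilon^4,\qquad-\tfrac32\le S\le\tfrac12. \tag{5}$$

*Drift.* Initially $\varphi\ge\varepsilon^2/2-\varepsilon^4>\nu$. While $\varphi>\nu$, we have $(a,w)=(1,0)$. Thus $\dot\xi=1-\xi+O(\nu)$, which preserves $|\xi-1|\le\varepsilon^4$, and $\dot S\ge\varepsilon/2$. So $\varphi$ reaches $\nu$ in finite time. At that time $|\Theta(S)-1|\le2\varepsilon^4$, that is, $|S-1|\le2\varepsilon^2$.

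*Crossing.* Consider the next $6\varepsilon^5$ units of time. Since $\dot x=O(1)$, we keep $|\xi-1|\le2\varepsilon^4$ and $|S-1|\le3\varepsilon^2$. Therefore

$$\dot\varphi=(1-\xi)-(1-a)-\varepsilon^2\langle\nabla S,w\rangle-\varepsilon^3\langle\nabla S,b-\nabla H\rangle+O(\nu).$$

Every $(a,w)\in\Lambda$ satisfies

$$-(1-a)-\varepsilon^2\langle\nabla S,w\rangle\le-\tfrac14\|w\|^2+\varepsilon^2\|\nabla S\|\|w\|\le\varepsilon^4\|\nabla S\|^2.$$

Hence $\dot\varphi\le-\varepsilon^3+O(\varepsilon^4)\le-\varepsilon^3/2$, whatever values the rule takes. At the end of this phase, $\varphi\le-2\nu$.

*Jump.* Consider the next $\varepsilon^{-1/2}$ units of time. While $\varphi\le-\nu$, we have $(a,w)=(-1,0)$. This gives $\dot z=O(\varepsilon)$, then $S=1+O(\sqrt\varepsilon)$, and then $\dot\varphi=-2-\varphi+O(\varepsilon)$. So $\varphi\le-2\nu$ throughout the phase.

Since $\dot\xi=-1-\xi+O(\varepsilon)$, after time $O(1)$ we have $|\xi+1|\le\frac14$. There $\beta'=0$, so $\dot\xi=-1-\xi+O(\nu)$. At the end of the phase, $|\xi+1|\le\varepsilon^4$ and $\frac12<S<\frac32$.

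The equations, the switching condition and the inequality for $b$ are invariant under changing the signs of $\xi,a,S,b$ simultaneously. After this change, (5) holds again. The three phases therefore repeat with alternating signs, and $|\xi|<2$ and $|S|<2$ throughout.

Finally, $\|w\|\le2$, and $w$ vanishes outside the crossing phases. These last $6\varepsilon^5$ and are more than one time unit apart. The integral of $\|w\|+O(\nu)$ over an interval of length $1/\varepsilon$ is thus $O(\varepsilon^4)$. In the slow time $\varepsilon\tau$, this is (4) with $\sigma=\beta(\xi)$, once $\varepsilon$ is small. ∎

### Step 3. The oscillation

Apply Lemma 5 with $H=\frac12\|z\|^2$, $S=z_1$, $b$ the first basis vector, $B=B(0,3)$ and $\omega=\frac12$. Restrict $U$ to $\|z\|<1$.

The vector $z'$ of remaining coordinates, if any, satisfies $\dot z'=-z'+r'$. Hence $\|z'\|\le1+\omega/(1-\mathrm e^{-1})<2$. Since also $|z_1|<2$, we have $\|z\|^2<8$, so $z$ never leaves $B$. The theorem follows with $\pi=z_1$. ∎

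Call a rule *robust* if no single input can make its output unbounded while the other inputs stay fixed. An affine rule with weights summing to one is not robust, which gives the following.

**Corollary 6.** *For $d\ge3$, no equivariant, locally bounded, robust rule is convergent.*

**Remark 7.** The counterexample for a non-affine rule has three further properties.

1. *Heterogeneity is bounded.* The differences $\nabla\ell_j-\nabla\ell_k$ are uniformly bounded, as is commonly assumed in robust learning.
2. *Initializations and step sizes can be prescribed.* Fix $\theta^\circ\in U$ and replace $\ell_j(\theta)$ by $\rho\,\ell_j(\theta^\circ+\theta/\rho)$. This keeps the condition number. For large $\rho$, the single resulting problem defeats all initializations in any given bounded set and all schedules below any given bound.
3. *Extragradient and server momentum also fail at small step sizes.* Extragradient is an $\eta$-run with $\tilde\theta_t=\theta_t-\gamma_t\mathcal F(\theta_t)$. For momentum, fix $\beta\in[0,1)$ and let $v_0=0$, $v_{t+1}=\beta v_t+(1-\beta)\mathcal F(\theta_t)$ and $\theta_{t+1}=\theta_t-\gamma v_{t+1}$. Then $\theta_t-\frac{\gamma\beta}{1-\beta}v_t$ is an $\eta$-run within $O(\gamma)$ of $\theta_t$. Both claims follow by induction, since $\mathcal F$ is bounded near the set the runs visit.

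## 3. Consequences for Optimization and Generalization

### 3.1 Every Non-Affine Equivariant Rule Emulates Arbitrary Dynamics

We consider smooth vector fields $V$ with $V(v)=-v$ outside a compact set. Any smooth field on a closed ball extends to such a field. Let $\Phi_s$ be the flow of $V$.

**Theorem 8.** *Let $d\ge6$, and let $F$ be equivariant, locally bounded and not affine. Let $V$ be as above on $\mathbb R^{d-5}$, and let $R,T,\varepsilon_0>0$. There are a problem, a linear map $\Pi:\mathbb R^d\to\mathbb R^{d-5}$, an open set $U$ with $\Pi U=B(0,R)$, a speed and $\eta>0$ such that all $\eta$-runs started in $U$ stay in one bounded set and satisfy*

$$\big\|\Pi\theta(\tau+s)-\Phi_s(\Pi\theta(\tau))\big\|\le\varepsilon_0\qquad\text{for all }\tau\ge0,\ s\in[0,T].$$

The proof is in Appendix B. The estimate holds on every time window, so the emulated behavior never dies out. For example, in dimension eight, Krum can be made to follow the Lorenz equations in this sense forever.

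### 3.2 Rules That Are Not Equivariant

Equivariance cannot simply be deleted from Theorem 1, because clipping the *mean* gradient gives a convergent non-affine rule. However, our constructions tolerate errors, so they apply to any rule with a suitable linearization.

**Assumption 1.** There is a configuration $g^*$ with $F(g^*)=0$ at which $F$ is Fréchet differentiable, with partial Jacobians $D_1,\dots,D_n$. Their sum $D$ is symmetric positive definite, and some $D_i$ is not a scalar multiple of $D$.

For $d\ge2$, *every locally Lipschitz, equivariant, non-affine rule satisfies Assumption 1.* Indeed, $F$ is differentiable almost everywhere, with $D=I$. Suppose all the $D_i$ were scalar almost everywhere. Then, for each $i$ and $e$, the projection of $F$ onto $e^\perp$ would be constant as input $i$ moves along $e$, and Lemma 2 would make $F$ affine. So some point of differentiability has a non-scalar $D_i$, and translating it gives $F(g^*)=0$.

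Per-sample clipping at level $C$ with $n\ge3$ also satisfies the assumption. At $(2Ce,-2Ce,0,\dots,0)$, with $e$ a unit vector, $D_1=D_2=\frac1{2n}(I-ee^\top)$ and the other Jacobians equal $I/n$.

**Theorem 9.** *Under Assumption 1 alone, the oscillation statement of Theorem 1 holds if $d\ge3$, and the conclusion of Theorem 8 holds if $d\ge6$.*

*Proof.* Let $\bar D_j=D^{-1/2}D_jD^{-1/2}$. The rule $\bar F(g)=\sum_j\bar D_jg_j$ is equivariant and locally bounded. It is not affine, since some $\bar D_i$ is not scalar. Given a problem $(\bar\ell_j)$, set

$$\vartheta=D^{-1/2}\theta,\qquad\ell_j(\theta)=\langle g_j^*,\theta\rangle+\kappa\bar\ell_j(\vartheta).$$

In the variable $\vartheta$, a step of (1) reads

$$\vartheta^+=\vartheta-\kappa\gamma\Big(\sum_j\bar D_j\nabla\bar\ell_j(\vartheta)+E\Big),\qquad\|E\|\le o(1)\max_j\|\nabla\bar\ell_j(\vartheta)\|. \tag{6}$$

The factor $o(1)$ tends to zero as $\kappa\to0$, uniformly on bounded sets.

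Take the problem and the tolerance $\eta$ that Theorem 1 or 8 provides for $\bar F$. Choose $\kappa$ so that $\|E\|\le\eta/2$ within distance $\eta$ of the bounded set containing its runs. By induction on $t$, every $\eta'$-run of $F$ started in $D^{1/2}U$ is then an $\eta$-run of $\bar F$ in the variable $\vartheta$, for small $\eta'$. ∎

**Corollary 10.** *Let $d\ge3$ and let $F$ be $C^1$, with $\sum_jD_j$ symmetric positive definite at each zero. Suppose that for each $g$ there is exactly one vector $M(g)$ with $F(g_1-M(g),\dots,g_n-M(g))=0$. If $F$ is convergent, there are weights $\alpha_j\ge0$ summing to one and a vector $C$ such that*

$$F(g)=0\iff\textstyle\sum_j\alpha_jg_j+C=0.$$

*In particular, whenever (1) converges, its limit minimizes $\sum_j\alpha_j\ell_j+\langle C,\cdot\rangle$.*

*Proof.* The map $M$ is equivariant and has the same zeros as $F$. By the implicit function theorem it is $C^1$, with partial Jacobians $D^{-1}D_j$. These are scalar by Theorem 9, so $M$ is affine by Lemma 2.

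A limit of (1) is a zero of $\mathcal F$, because $\mathcal F$ is continuous and $\sum_t\gamma_t=\infty$. If $M$ had a negative weight, the quadratic problem at the start of the proof of Theorem 1 would leave $\mathcal F$ without zeros. ∎

### 3.3 Stability and Generalization

Now let worker $j$ hold $m$ independent samples from a distribution $p_j$ and send the gradient of its empirical risk. Let $\mathcal R$ and $\widehat{\mathcal R}$ be the population and empirical risks, averaged over workers. Let $\operatorname{Stab}_T$ be the largest distance between the outputs $\theta_T$ on two possible datasets that differ in one sample.

**Theorem 11.** *Let $d\ge2$ and let $F$ satisfy Assumption 1. There are a loss that is regular for each sample, finitely supported distributions $p_j$, and constants $c,\gamma_0>0$ such that the following holds. For all $m,T\ge1$ and every constant step $\gamma\le\gamma_0$, the iterates from $\theta_0=0$ stay in a fixed ball, and*

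$$\operatorname{Stab}_T\ge c\min\Big\{1,\frac{(1+c\gamma)^T-1}m\Big\},$$
$$\mathbb E\big[\mathcal R(\theta_T)-\widehat{\mathcal R}(\theta_T)\big]\ge c\min\Big\{\frac1{\sqrt m},\frac{(1+c\gamma)^T-1}m\Big\}.$$

The proof is in Appendix C. For a weighted mean, both quantities are $O(1/m)$ uniformly in $T$, by the contraction argument of Hardt et al. (2016). Here, one sample moves the output by a constant after only $O(\gamma^{-1}\log m)$ steps.

For locally Lipschitz $F$, both bounds are optimal up to the constants, including the one in the exponent. The distance $\delta_t$ between neighboring bounded runs obeys $\delta_{t+1}\le(1+O(\gamma))\delta_t+O(\gamma/m)$. Uniform convergence on a ball in fixed dimension bounds the gap by $O(m^{-1/2})$. Neither upper bound uses convexity.

## 4. A Convergent Non-Affine Rule in the Plane: A Positive Result

The dimension threshold in Theorem 1 cannot be lowered.

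**Proposition 12.** *For $d=2$, the following smooth, equivariant, non-affine rule is convergent:*

$$F(g_1,g_2)=\frac{g_1+g_2}2+\frac{g_1-g_2}{2\sqrt{1+\|g_1-g_2\|^2}}.$$

*Proof.* We use the planar case of the autonomous convergence theorem of Smith (1986); see also Li and Muldowney (1996). It states that if a $C^1$ field on $\mathbb R^2$ has negative divergence everywhere and a compact absorbing set, then every forward orbit converges to an equilibrium.

The partial Jacobians of $F$ are $D_{1,2}=\frac12I\pm G$, with $G$ symmetric and $0\preceq G\preceq\frac12I$. Hence

$$\operatorname{div}\mathcal F=\operatorname{tr}(D_1\nabla^2\ell_1)+\operatorname{tr}(D_2\nabla^2\ell_2)\ge2\mu.$$

Also, $\mathcal F$ is within $\frac12$ of $\nabla(\ell_1+\ell_2)/2$. So the flow $\Phi$ of $-\mathcal F$ has an absorbing ball, and iterates with steps at most $1/L$ are bounded. By Smith's theorem, all orbits of $\Phi$ converge.

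We pass to discrete time by shadowing, as in Benaïm and Hirsch (1996). Let $K$ be a global Lipschitz constant of $\mathcal F$. Take $\gamma_t=\min(\eta,1/L)\,\mathrm e^{-3K\tau_t}$, where $\tau_t=\sum_{s<t}\gamma_s$. This schedule is not summable, since a bounded $\tau_t$ would keep $\gamma_t$ away from zero.

At speed one, $\dot\theta+\mathcal F(\theta)=O(\mathrm e^{-3K\tau})$. Since $\Phi_{\pm\tau}$ is $\mathrm e^{K\tau}$-Lipschitz, the curve $\Phi_{-\tau}(\theta(\tau))$ has derivative $O(\mathrm e^{-2K\tau})$. It therefore equals $x^*+O(\mathrm e^{-2K\tau})$ for some $x^*$. Thus $\theta(\tau)=\Phi_\tau(x^*)+O(\mathrm e^{-K\tau})$ converges. ∎

## 5. Relation to Earlier Work

**Non-affine aggregation.** The closest work is Boudou et al. (2026), whose one-input-at-a-time argument we use in Lemma 2. Their convergence result concerns one step. Their stability result shows that an expansivity term is positive at $T=2$, and leaves its order open. Theorems 1, 8 and 11 address the long-run behavior. For the discontinuous rule SMEA, Boudou et al. (2025) proved tight stability bounds that do not vanish with $m$. Theorem 11 shows that making a rule Lipschitz only delays a constant instability by a logarithmic time.

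**Bias of robust and clipped methods.** Standard guarantees bring the iterates into a neighborhood of the optimum (Allouah et al., 2023a; Gaucher et al., 2026). Known negative results show that the optimum can be missed (Karimireddy et al., 2021; Koloskova et al., 2023), or that poisoned data can create stationary points (Hoang, 2024). Such statements are compatible with convergence to a biased point. Our runs have no limit, and every worker is honest.

**Cycles and instability in optimization.** Non-convergence on convex problems is known for the heavy-ball method (Lessard et al., 2016) and Adam (Reddi et al., 2018). Exponential instability is known for Nesterov's method (Attia and Koren, 2021). These results concern particular algorithms with memory. Ours cover a whole class of memoryless rules and persist as the step size tends to zero.

**Universality.** Theorem 8 is in the spirit of Smale (1976) on competing species and Andrade et al. (2021) on replicator dynamics. Those constructions use explicit equations, whereas ours must work for an unspecified and possibly discontinuous rule. We borrow three classical ideas from control theory: the hysteretic trigger (Schmitt, 1938), sliding modes for systems in companion form (Utkin, 1977), and periodic averaging. Our contribution is to realize them with strongly convex losses, starting from any single violation of affineness.

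## 6. Discussion

Among locally bounded equivariant rules in dimension at least three, convergence, monotonicity and positive affineness are equivalent. A guarantee that the iterates of a robust rule in this class converge must therefore restrict the losses beyond smoothness and strong convexity, or leave the template (1).

These are worst-case results. Our losses are built for the rule at hand, and we have not optimized their condition number. Some dependence on the rule is unavoidable, since a small Lipschitz perturbation of the mean stays strongly monotone on well-conditioned problems. It remains open to find the smallest condition number at which a given rule oscillates. We also do not classify rules with general memory, or non-equivariant rules outside the scope of Section 3.2.

## Appendix A. Proofs of Lemmas 2 and 3

**Lemma 2.** Fix all inputs but the $i$-th, and write the resulting map as $f(u)=f(0)+\lambda(u)u$ for $u\ne0$. For linearly independent $u,v$, the vector $\lambda(u)u-\lambda(v)v$ is a multiple of $u-v$, so $\lambda(u)=\lambda(v)$. Since $d\ge2$, the function $\lambda$ is constant. Call its value $\alpha_i$; it may still depend on the other inputs.

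Now add $u$ to input $i$ and $v$ to input $j\ne i$, in either order. Comparing the results gives $(\alpha_i'-\alpha_i)u=(\alpha_j'-\alpha_j)v$, where a prime denotes the coefficient after the other input has moved. Taking $u$ independent of $v$ shows $\alpha_i'=\alpha_i$. So all the $\alpha_i$ are constants, and $F-\sum_i\alpha_ig_i$ depends on no input. ∎

**Lemma 3.** Suppose the set lies in $B(0,R)$. On $\overline B(0,R+1)$, the $x_1$-block of the Hessian of $h_1+\varepsilon h_2$ is uniformly positive definite for small $\varepsilon$. Its Schur complement is $\varepsilon\nabla^2_{x_2}h_2+O(\varepsilon^2)$. The whole Hessian is therefore positive definite on this ball.

Multiply $h_1+\varepsilon h_2$ by a compactly supported smooth cutoff equal to one on this ball. Then add $N\varrho(\|x\|^2)$, where $\varrho$ is smooth and convex, vanishes on $(-\infty,R^2]$, has positive derivative afterwards, and is eventually affine. The Hessian of $\varrho(\|x\|^2)$ is bounded and positive semidefinite. Outside the ball it is at least $2\varrho'((R+1)^2)I$. The sum is thus regular for large $N$. ∎

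## Appendix B. Proof of Theorem 8

Lemma 5 lets us impose only one scalar constraint. We use it to run an oscillator whose $j$-th harmonic carries the $j$-th coordinate of the desired force.

**Construction.** Let $k=d-5$ and $z=(p,v)\in\mathbb R^3\times\mathbb R^k$. The field $u(v)=V(v)+v$ has compact support. Set

$$A=\operatorname{diag}(1,2,3),\qquad\mathbf 1=(1,1,1),\qquad q=\tfrac12(1,-2,1).$$

The forms $\zeta_j=\langle q,(-A)^{j-1}p\rangle$, for $j=1,2,3$, are linear coordinates on $\mathbb R^3$. Moreover,

$$\langle q,\mathbf 1\rangle=\langle q,A\mathbf 1\rangle=0,\qquad\langle q,A^2\mathbf 1\rangle=1. \tag{7}$$

Let $\mathcal E=\zeta_1^2+\zeta_2^2-1$ and $f=-\zeta_1-\mathcal E\zeta_2$. Let $\Omega=\sqrt2\,(T_1(\zeta_1),\dots,T_k(\zeta_1))^\top$, where the $T_j$ are the Chebyshev polynomials. Then

$$\frac1{2\pi}\int_0^{2\pi}\Omega(\cos s)\Omega(\cos s)^\top ds=I. \tag{8}$$

Let $M=\sup\{\|\Omega\Omega^\top u(v)\|:|\zeta_1|\le2,\ v\in\mathbb R^k\}$ and

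$$B=\{|\zeta_1|<2,\ |\zeta_2|<2,\ |\zeta_3|<20,\ \|v\|<R+M+1\}.$$

For small $\kappa>0$, define

$$\Gamma(p)=\frac{\zeta_3-f}\kappa\,\Omega,\qquad S=\frac{\zeta_3-f-\kappa\langle\Omega,u(v)\rangle}{\kappa^2},$$
$$H=\tfrac12\langle p,Ap\rangle+\varepsilon\big(\tfrac12\|v\|^2-\langle\Gamma(p),v\rangle\big).$$

Choose $\varepsilon\le\kappa$ so small that, on $B$, the function $H$ agrees with a regular function (Lemma 3) and $\varepsilon\|\nabla_p\langle\Gamma,v\rangle\|\le\kappa$.

With $b=(\mathbf 1,0)$, (7) gives $\langle\nabla S,b\rangle=\kappa^{-2}>0$. Apply Lemma 5 with $\omega=\kappa\varepsilon$, restrict $U$ to $\{|\mathcal E|<\kappa,\ \|v\|<R\}$, and put $\Pi\theta=v$. We have $\Pi U=B(0,R)$, because $\zeta_3$ can always be chosen to make $S=0$.

**The reduced equations.** Below, implicit constants depend only on $V,R,T$. While $z\in B$, the bound $|S|<2$ gives

$$\zeta_3=f+O(\kappa),\qquad\Gamma=\Omega\Omega^\top u(v)+O(\kappa).$$

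By (7), the term $\sigma b$ in (4) does not act on $\zeta_1$, $\zeta_2$ or $v$. Therefore

$$\dot\zeta_1=\zeta_2+r_1,\qquad\dot\zeta_2=f+r_2,\qquad\dot v=\varepsilon\big(-v+\Omega\Omega^\top u(v)+r_3\big), \tag{9}$$

where each $\|r_j\|$ has integral $O(\kappa)$ on unit time intervals.

**The run stays in $B$.** Without errors, the first two equations give $\dot{\mathcal E}=-2\zeta_2^2\mathcal E$. Their solutions on $\{\mathcal E=0\}$ have $\zeta_1=\cos(\tau+\phi)$. Exact solutions near this circle thus reduce $|\mathcal E|$ by a factor of at least two in time $2\pi$.

By Grönwall's inequality, the values $\mathcal E_j$ of our run at times $2\pi j$ satisfy $|\mathcal E_{j+1}|\le\frac12|\mathcal E_j|+O(\kappa)$ whenever $|\mathcal E_j|$ is small. By induction, $\mathcal E=O(\kappa)$ throughout. On each interval $[2\pi j,2\pi(j+1)]$ we then have

$$\zeta_1=\cos(\tau+\phi_j)+O(\kappa) \tag{10}$$

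for some phase $\phi_j$.

Also, $|\zeta_3|\le16+O(\kappa)$, and variation of constants in (9) gives $\|v\|\le R+M+O(\kappa)$. For small $\kappa$, these bounds keep $z$ away from $\partial B$, so they hold for all time.

**Averaging.** Let $v_j=v(2\pi j)$. Over one period, $v$ moves by $O(\varepsilon)$. Integrating (9) with the help of (8) and (10) yields

$$v_{j+1}=v_j+2\pi\varepsilon\big(V(v_j)+O(\kappa)\big).$$

This is Euler's scheme for the globally Lipschitz field $V$, with step $2\pi\varepsilon=O(\kappa)$ and error $O(\kappa)$ per unit time. In the slow time $\varepsilon\tau$, Grönwall's inequality bounds the deviation from the flow by $O(\kappa)$ on every window of length $T$. Taking $\kappa$ small completes the proof. ∎

## Appendix C. Proof of Theorem 11

**Construction.** We use the reduction (6). Some $\bar D_i$ is not scalar, so there is a unit vector $e$ such that $e$ and $\bar D_ie$ are linearly independent. Choose a unit vector $w$ with

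$$\rho:=\langle w,e\rangle>0,\qquad a:=-\langle w,\bar D_ie\rangle>0.$$

Since $\sum_j\bar D_j=I$, there is also an index $k$ with $a':=\langle w,\bar D_kw\rangle>0$.

Write $\vartheta=xw+\vartheta_\perp$ with $\vartheta_\perp\perp w$, and set $N=3/(\rho a)$. A sample is a pair $(j,\zeta)$, with loss

$$\ell(\theta;(j,\zeta))=\langle g_j^*,\theta\rangle+\kappa\Big(\frac{x^2+K\|\vartheta_\perp\|^2}2+\mathbf 1_{j=i}\frac{J(N\langle e,\vartheta\rangle)}N-\zeta x\Big).$$

Worker $k$ draws $(k,\pm1)$ uniformly, and every other worker $j$ always draws $(j,0)$. Let $\bar\zeta$ be the mean of worker $k$'s signs. Then

$$\mathcal R-\widehat{\mathcal R}=\kappa\bar\zeta x/n. \tag{11}$$

With $\bar\gamma=\kappa\gamma$, equation (6) becomes

$$\vartheta^+=\vartheta-\bar\gamma\big(xw+K\vartheta_\perp+\chi(N\langle e,\vartheta\rangle)\bar D_ie-\bar\zeta\bar D_kw+E\big).$$

**An invariant region.** Suppose $\bar\zeta\ge0$. Put $\Sigma=x+\bar\zeta$ and $Y=K\|\vartheta_\perp\|$. Assume that $x\ge0$, $K\ge1$, $\bar\gamma\le1/K$, and that the factor $o(1)$ in (6) is at most $1/K$. Since $\chi$ is Lipschitz, there is $C_0$ independent of $K$ such that

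$$Y^+\le(1-\bar\gamma K)Y+\bar\gamma KC_0(\Sigma+Y/K),$$
$$x^+=x+\bar\gamma\big(-x+a\chi(N\rho x)+a'\bar\zeta+r\big),\qquad|r|\le C_0(\Sigma+Y)/K.$$

Fix $K\ge8$ with $C_0(1+4C_0)/K\le\frac12\min(1,a')$, and consider the region

$$0\le x\le2a+4a',\qquad Y\le4C_0\Sigma.$$

It contains the origin and is bounded uniformly in $\bar\zeta$. Fix $\kappa$ so that the required bound on $o(1)$ holds for all $|\bar\zeta|\le1$ on a centered ball containing these regions. Set $\gamma_0=1/(\kappa K)$.

In the region, $|r|\le(x+a'\bar\zeta)/2$. With $x_*=1/(2N\rho)$, monotonicity of $\chi$ and $aN\rho=3$ give

$$x^+\ge(1-2\bar\gamma)x+\bar\gamma a\chi(N\rho x)+\tfrac12\bar\gamma a'\bar\zeta\ge(1+\bar\gamma)\min(x,x_*)+\tfrac12\bar\gamma a'\bar\zeta. \tag{12}$$

We also have $x^+\le(1-\bar\gamma/2)x+\bar\gamma(a+2a')\le2a+4a'$, and

$$Y^+\le(1-\bar\gamma K/2)Y+\bar\gamma KC_0\Sigma\le4C_0(1-\bar\gamma K/4)\Sigma\le4C_0(1-2\bar\gamma)\Sigma\le4C_0\Sigma^+.$$

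The region is therefore invariant.

**The lower bounds.** The same estimates apply with signs reversed when $\bar\zeta<0$. If $\bar\zeta=0$, the iterates stay at the origin. Iterating (12) gives

$$\operatorname{sign}(\bar\zeta)\,x_T\ge\min\Big\{x_*,\ \tfrac12a'|\bar\zeta|\big((1+\kappa\gamma)^T-1\big)\Big\}. \tag{13}$$

For stability, compare neighboring datasets with $\bar\zeta=0$ and $\bar\zeta=2/m$ if $m$ is even, or with $\bar\zeta=\pm1/m$ if $m$ is odd.

For generalization, (13) shows that (11) is always nonnegative at $\theta_T$. Since $\mathbb E\bar\zeta^2=1/m$ and $\mathbb E\bar\zeta^4\le3/m^2$, the Paley–Zygmund inequality gives $|\bar\zeta|\ge1/(2\sqrt m)$ with probability at least $3/16$. Substituting (13) into (11) on this event proves the second bound. ∎
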